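# Inverse Sampling for Strongly Rayleigh Survey Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent draws from a population of size $N$ can be simulated from a survey sample with known design, whatever values the population takes. Any method built for i.i.d. data keeps its guarantee when run on such draws. We treat strongly Rayleigh designs, which include Poisson, simple random, conditional Poisson, Sampford, Pareto and determinantal sampling, stratified or not.

We prove that such a sample can be thinned to a Bernoulli sample if and only if its joint inclusion probabilities are at least those of the Bernoulli sample. This yields a necessary and sufficient condition for a sequence of such designs, including fixed-size ones, to supply any $o(N)$ draws with vanishing error. When inclusion probabilities are bounded below and pairwise covariances are polynomially small, an explicit algorithm supplies a fixed fraction of $N$. Without the strong Rayleigh property, the same two conditions may leave only order $\log N$ draws.

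With subsamples of suitable size, the algorithm makes a forest of arbitrary bounded trees design consistent for the census forest. Finally, for a standard two-stage design with $H$ equal strata and a fixed number $m$ of clusters drawn in each, the number of available draws has order $H^{m/(m+1)}$.

## 1 Introduction

Most guarantees in machine learning assume i.i.d. data, and most national surveys do not produce such data. This paper determines, for a large class of designs, when that mismatch can be removed by discarding part of the sample.

**A motivation from survey forests.** Zou, Matabuena and Kosorok (2025), henceforth ZMK, adapt the distributional random forest of Ćevid et al. (2022) to complex designs. They rebuild its splitting rule, bootstrap and honesty step. Their consistency theorem assumes that a partition grown on the sample approaches the one grown on the census. They leave open convergence rates, confidence intervals, the ratio bias of weighted leaves, and the consistency of generative models under informative sampling. These questions recur for every new learner, so we look for one operation on the sample that serves all learners.

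**What weights do not provide.** Keeping each sampled unit with probability proportional to its weight equalizes inclusion probabilities. Under Poisson sampling nothing more is needed. Under other designs, dependence survives. For example, a design with one unit in each of $n$ equal strata never yields two units from the same stratum. An i.i.d. sample much larger than $\sqrt n$ nearly always does, and a learner can detect this.

**A coupling view.** Simulating i.i.d. data for every population amounts to fitting a Bernoulli sample inside the survey sample. In general, checking this requires comparing the two on every increasing event. For strongly Rayleigh designs, we show that the events "$A$ is contained in the sample" suffice.

**Contributions.** Except where noted, the design is strongly Rayleigh.

- *An exact criterion.* The sample contains a Bernoulli sample with rates $c_i$ if and only if each set $A$ has inclusion probability at least $\prod_{i\in A}c_i$ (Theorem 4).
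- *A characterization.* A sequence of designs supplies any $o(N)$ draws if and only if the same kind of inequality holds inside a sparse random subset of the population (Theorem 6).
- *Transfer of i.i.d. guarantees.* Under the single-stage design conditions of ZMK, every i.i.d. guarantee transfers with a constant-factor loss of sample size (Corollary 9). Forests of bounded trees on subsamples of size $o(N)$ are design consistent for the census forest, with no assumption on their partitions (Theorem 10).
- *Limits.* Without the strong Rayleigh property, those design conditions guarantee exactly order $\log N$ draws (Proposition 8). For the two-stage design of Section 5 with two clusters per stratum, the order is $H^{2/3}$ (Theorem 12).

**Related work.** Inverse sampling is due to Hinkins, Oh and Scheuren (1997) and was developed by Rao, Scott and Benhin (2003). They give exact or approximate algorithms for particular designs and average over many inverse samples. Zadrozny, Langford and Abe (2003) do likewise for independent weighted data.

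Recent survey theory treats empirical processes (Han and Wellner, 2021) and cross-fitted estimators (An et al., 2026; Karim, 2026). Karim notes that the learner's rate remains an assumption because the available oracle inequalities are for i.i.d. data. J. Chen (2026) shows that low-order inclusion probabilities do not determine asymptotic normality.

The closest results to Theorem 4 are geometric-mean criteria for stationary determinantal processes on $\mathbb Z^d$ (Lyons and Steif, 2003) and for sums of independent indicators (Boland, Singh and Cukic, 2002). Liggett and Steif (2006) treat positively dependent measures. To our knowledge the criterion for general strongly Rayleigh measures is new.

Several techniques are borrowed.

- Algorithm 1 uses sequential coupling after thinning, as in Liggett, Schonmann and Stacey (1997).
- Theorem 6(b) adapts an idea from decision-list compression (Lovett, Wu and Zhang, 2020).
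- Theorem 7(b) parallels Tropp's (2008a) result on random subdictionaries.
- Theorem 7(c) carries the polynomial method of random paving (Bourgain and Tzafriri, 1991; Tropp, 2008b) from matrices to stable polynomials.
- The variance bound in Theorem 10 is a standard localization argument (Y. Chen and Eldan, 2022).

**Outline.** Section 2 sets up the problem. Section 3 gives the algorithm and main results, and Section 4 comments on their use. Section 5 treats two-stage designs, and Section 6 lists limitations. Proofs are in the Supplementary Material that follows the references.

## 2 Set-up and Background

### 2.1 Survey Design

Unit $i\in[N]$ has a record $D_i=(X_i,Y_i)$ in an infinite standard Borel space. We condition on the records and the sampling frame. The sample $S\subseteq[N]$ then has a known law $\mu$, and we write $\xi_i=\mathbf 1\{i\in S\}$. Put
$$\pi_A=P(A\subseteq S),\qquad \pi(i\mid A)=\pi_{A\cup\{i\}}/\pi_A\quad(i\notin A),$$
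with $\pi(i\mid A)=0$ if $\pi_A=0$. We abbreviate $\pi_{\{i\}}$ to $\pi_i$, and so on, and assume every $\pi_i>0$.

For $c\in[0,1]^N$, let $\mathrm{Ber}(c)$ be the law of a set containing each $i$ independently with probability $c_i$. Write $c^A=\prod_{i\in A}c_i$. A scalar $c$ stands for a constant vector.

<u>Assumptions on the sampling design</u>

- **(SR)** *Strong Rayleigh property:* the polynomial $g(z)=E\prod_i z_i^{\xi_i}$ is nonzero whenever all $z_i$ have positive imaginary part.
- **(P)** *Positivity:* $\pi_i\ge\pi_0$ for all $i$, where $\pi_0>0$ is fixed.
- **(C)** *Pairwise dependence:* $|\pi_{ij}-\pi_i\pi_j|\le\gamma^2\pi_i\pi_j$ for all $i\ne j$.

Each result states which assumptions it uses.

**Remark 1.** The designs listed in the abstract satisfy (SR) (Borcea, Brändén and Liggett, 2009; Brändén and Jonasson, 2012). Systematic sampling generally does not. For large $N$, conditions (D2)–(D4) of ZMK imply (P), and (C) with $\gamma=O(N^{-1/2})$. For cluster designs we impose (SR) only on the selection of clusters.

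### 2.2 Simulating Independent Draws

Let $Q_D$ be the law of a sequence of Poisson$(s)$ many independent draws from $N^{-1}\sum_i\delta_{D_i}$. Define
$$\Delta(s)=\inf_{\mathcal K}\ \sup_{D_1,\dots,D_N}\ \big\|\operatorname{Law}\,\mathcal K\big(S,(D_i)_{i\in S}\big)-Q_D\big\|_{TV},$$
where $\mathcal K$ ranges over randomized procedures and total variation lies in $[0,1]$. This is Le Cam's deficiency of the survey relative to i.i.d. sampling.

Let $\delta(c)$ be the least value of $P(T\not\subseteq S)$ over couplings of $S\sim\mu$ and $T\sim\mathrm{Ber}(c)$. It is nondecreasing in $c$. By the theorem of Strassen (1965),
$$\delta(c)=\max_{\mathcal F}\{P(T\in\mathcal F)-P(S\in\mathcal F)\},\tag{1}$$
where $\mathcal F$ ranges over families of sets closed under taking supersets. We say that $\mu$ *dominates* $\mathrm{Ber}(c)$ when $\delta(c)=0$.

**Proposition 2.** For every design, $\Delta(s)=\delta(1-e^{-s/N})$.

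Thus no processing of the records improves, in the worst case, on selecting a subset of the sample.

## 3 The Inverse Sampler and Theoretical Results

Fix positive shares $q_i$ summing to one, and put $n_*=\min_i\pi_i/q_i$. Statements about $\Delta$ or the census use $q_i=1/N$. Unequal shares are needed only for clusters. With equal shares and a bounded ratio of largest to smallest weight, $n_*$ is comparable to the expected sample size.

> **Algorithm 1 (sequential inverse sampler).** Input: $S$, a size $s>0$ and a cap $\rho\in(0,1]$.
>
> 1. Put $c_i=1-e^{-sq_i}$ and $U=R=\emptyset$. Draw independent exponential times with rates $q_i$, each conditioned to be at most $s$.
> 2. Visit all $N$ units in order of these times. At unit $i$, compute
> $$m_i=\frac{E\big[\xi_i\prod_{j\in R}(1-a_j\xi_j)\mid U\subseteq S\big]}{E\big[\prod_{j\in R}(1-a_j\xi_j)\mid U\subseteq S\big]},\qquad a_i=\min\{\rho,\ c_i/m_i\},\tag{2}$$
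> where the expectations are under $\mu$, with $U$, $R$ and the $a_j$ held fixed.
> 3. If $i\in S$, add $i$ to $U$ with probability $a_i$. If $i$ is not added to $U$, whether or not it was sampled, add it to $R$.
> 4. After the last visit, return $\widehat T=U$.

To measure its error, let units arrive at independent, unconditioned exponential times with rates $q_i$. The units that arrive by time $s$ form a set $T_s\sim\mathrm{Ber}(c)$. Call the arrival of $i$ *$\theta$-blocked* if $\pi(i\mid U)<\theta\pi_i$, where $U$ is the set of earlier arrivals. Let $\beta(s,\theta)$ be the probability of a $\theta$-blocked arrival by time $s$.

**Proposition 3.** Assume (SR) and $\rho\theta\ge s/n_*$. The algorithm and the arrivals can be coupled so that $\widehat T=T_s$ unless a $\theta$-blocked arrival occurs by time $s$. In particular, $\Delta(s)\le\beta(s,\theta)$.

### 3.1 An Exact Criterion

**Theorem 4 (exact inverse sampling).** Assume (SR) and let $c\in[0,1]^N$. Then $\mu$ dominates $\mathrm{Ber}(c)$ if and only if
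$$\pi_A\ge c^A\qquad\text{for every }A\subseteq[N].$$
In particular, the largest attainable constant rate is $\min_{A\ne\emptyset}\pi_A^{1/|A|}$.

Some assumption on dependence is needed. If $S$ equals $[N]$ or $\emptyset$ with equal probabilities, the inequalities hold for $c=1/2$, yet domination fails for $N\ge2$.

**Remark 5.** Let $S$ be determinantal on a countable set, with Hermitian kernel $K$. Jensen's inequality in an eigenbasis of $K_A$ gives $\log\det K_A\ge\sum_{i\in A}(\log K)_{ii}$. Applying Theorem 4 to finite marginals shows that $S$ dominates the product measure with rates $\exp(\log K)_{ii}$. For an invariant kernel on a countable group, this rate is the Fuglede–Kadison determinant. This proves the domination from below conjectured by Lyons (2014). We make no claim that this rate is optimal.

### 3.2 Characterization of the Linear Regime

A design of fixed size $n<N$ has $\pi_{[N]}=0$, so it permits only approximate simulation. The criterion must then be applied inside a random subset of the population. For $W\subseteq[N]$, put
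$$\kappa(W)=\min_{\emptyset\ne A\subseteq W}\pi_A^{1/|A|},\qquad\kappa(\emptyset)=1,$$
and let $W_r\sim\mathrm{Ber}(r)$.

**Theorem 6.** Let $r,\varepsilon\in(0,1]$.

(a) Under (SR), $\ \delta(r\varepsilon)\le P\{\kappa(W_r)<\varepsilon\}$.

(b) For every design, $\ \delta(r)\ge P\{\kappa(W_r)<\varepsilon\}-4\sqrt{\varepsilon/r}$.

(c) For a sequence of designs satisfying (SR), the following are equivalent:

- $\Delta(s_N)\to0$ for every sequence $s_N=o(N)$;
- $1/\kappa(W_{r_N})$ is bounded in probability as $N\to\infty$ for every sequence $r_N\to0$.

So within the strongly Rayleigh class there is only one obstruction. A sparse random subset of the population contains a group of units that the design almost never selects together.

### 3.3 Conditions on Pairs

Theorem 6 involves inclusion probabilities of all orders. Under (SR), the first two orders already give useful bounds.

**Theorem 7.** Assume (SR).

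(a) For $0<\theta<1$,
$$\beta(s,\theta)\le\frac{s^2}{2(1-\theta)n_*}.$$

(b) If (C) holds with $0<\gamma\le1/2$, and $s\le\gamma n_*/2$, then
$$\beta(s,1/2)\le s\Big(\frac{2es}{\gamma n_*}\Big)^{1/(8\gamma)}.$$

(c) Suppose (P) holds, and (C) holds with $\gamma\le N^{-a}$ for a fixed $a\in(0,1]$. If $\max_ic_i\le(\pi_0/88)^{2/a}$, then for all large $N$,
$$\beta(s,1/2)\le\exp(-N^{a/4}).$$

Parts (a) and (b) allow any sampling fraction. Part (a) gives $\Delta(s)\le s^2/\{2(n_*-s)\}$ for $s<n_*$. Hence every strongly Rayleigh design supplies any $o(\sqrt{n_*})$ draws. The one-per-stratum design shows that this order is sharp.

For fixed $\gamma$, part (b) allows $s=o(n_*^{1/(1+8\gamma)})$. The factor 8 cannot be lowered below 1. Indeed, sampling $k$ units from each stratum of size $k+1$ gives $\gamma=1/k$, and $T_s$ contains a whole stratum once $s\gg N^{1/(1+\gamma)}$. If $\gamma\le1/(16\log n_*)$, part (b) gives error at most $1/n_*$ at $s=n_*/(240\log n_*)$, for large $n_*$.

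The next result shows how much is lost without (SR).

**Proposition 8.** For any sequence of designs satisfying (P), and (C) with $\gamma=O(N^{-1/2})$, there is $\varepsilon>0$ such that $\Delta(\varepsilon\log N)\to0$. For one such sequence, of fixed size $N/2$, we have $\Delta(3\log N)\to1$.

### 3.4 Transfer and Consistency Results

**Corollary 9 (transfer of i.i.d. guarantees).** Assume (SR), (P), and (C) with $\gamma\le N^{-a}$ for a fixed $a\in(0,1]$. Put
$$\ell=\big\lfloor\tfrac12(\pi_0/88)^{2/a}N\big\rfloor.$$
For large $N$, one can select from $S$ a sequence of units whose law is within $2\exp(-N^{a/4})$, in total variation, of an ordered simple random sample of size $\ell$. With the same error:

- (design) one can simulate $\ell$ i.i.d. draws from the finite population;
- (joint) if the records are i.i.d. from $P$ and the assumptions hold for every frame with nonrandom constants, the selected records have law $P^{\otimes\ell}$.

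Consequently, an event that has probability at least $1-\alpha$ under an i.i.d. sample of size $\ell$ has probability at least $1-\alpha-2\exp(-N^{a/4})$ here. This covers error bounds for forests and diffusion models, coverage of confidence sets, and marginal coverage of conformal regions. The design may depend on variables correlated with the outcome.

A forest can use a fresh inverse sample for each tree. Let $h(A)$ be the output of any randomized learner trained on the records in $A$. Suppose it takes values in a separable Hilbert space and $\|h\|\le1$. For example, $h(A)$ may be the kernel mean embedding of the leaf containing $x$ in an ordinary unweighted distributional tree. Define the census forest and the survey forest by
$$F_s=E\,h(T_s),\qquad\widehat F=\frac1B\sum_{b=1}^Bh(\widehat T_b),$$
where the $B$ runs are independent given $S$.

**Theorem 10 (design consistency for every bounded learner).** Assume (SR) and $s\le n_*/2$. Run Algorithm 1 with $\rho=2s/n_*$. For every finite population,
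$$\|E\widehat F-F_s\|\le2\beta(s,1/2),\qquad E\|\widehat F-F_s\|^2\le4\beta(s,1/2)^2+\frac{4s}{n_*}+\frac1B.$$

As $B,n_*\to\infty$, the bound vanishes for $s=o(\sqrt{n_*})$. Under the assumptions of Corollary 9, it vanishes for all $s=o(N)$. No condition on the leaves, the splits or the evaluation point is used. The leaves are unweighted, so they have no Hájek ratio bias. The distance from $F_s$ to the super-population conditional law is a question about i.i.d. forests alone.

## 4 Practical Considerations

**Access to the frame.** Algorithm 1 needs the design, and the released weights do not determine it. The algorithm never reads the records. A data producer can therefore run it once and publish subsample indicators, much as replicate weights are published now.

**Computation.** The quantity $m_i$ equals $\partial_i\partial_Ug(z)/\partial_Ug(z)$, with $z_j=1-a_j$ for $j\in R$ and $z_j=1$ otherwise. It involves elementary symmetric polynomials for conditional Poisson sampling and determinants for determinantal sampling. Both can be evaluated in polynomial time.

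**Choosing the subsample size.** The constant in Corollary 9 is too small for numerical use. The probability $\beta(s,\theta)$ depends only on the design, so it can be estimated by simulating arrivals and used to choose $s$.

## 5 Application: Stratified Two-Stage Designs

Suppose the population is divided into primary sampling units (PSUs) of sizes $N_k$. PSUs are selected by a design satisfying (SR). Independent simple random samples of sizes $\ell_k\ge1$ are then drawn within the selected PSUs.

Run Algorithm 1 on the PSUs with $q_k=N_k/N$. In each accepted PSU, draw a $\mathrm{Binomial}(N_k,1-e^{-s/N})$ count conditioned to be positive. Retain that many sampled units at random, or all $\ell_k$ of them if the count is larger.

**Proposition 11.** Compute $n_*$ at the PSU level, and suppose $\rho\theta\ge s/n_*$. The output can be coupled to equal $T\sim\mathrm{Ber}(1-e^{-s/N})$ unless a PSU arrival is $\theta$-blocked or $T$ has more than $\ell_k$ units in some PSU $k$. Theorem 10 holds with $\beta(s,1/2)$ replaced by the probability of this event at $\theta=1/2$.

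Surveys such as NHANES are analyzed as having very few PSUs per stratum. For an idealized design of this kind, the algorithm attains the deficiency exactly.

**Theorem 12.** Consider $H$ strata with $N/H$ units each. Independently in each stratum, select $m$ PSUs by conditional Poisson sampling with $\pi_k=mHN_k/N\le1/2$. Subsample as above with $\ell_k\ge m$.

For $s\le H/2$, $\Delta(s)$ equals the probability that $T$ meets more than $m$ PSUs of some stratum or has more than $\ell_k$ units in some PSU $k$. Moreover, with $b=P\{\mathrm{Poisson}(s/H)>m\}$,
$$1-(1-2^{-m}b)^H\le\Delta(s)\le Hb.$$
For fixed $m$ and $H\to\infty$, it follows that $\Delta(s)\to0$ if $s\ll H^{m/(m+1)}$, and $\Delta(s)\to1$ if $s\gg H^{m/(m+1)}$.

With two PSUs per stratum, the threshold is $H^{2/3}$, however many people are interviewed in each PSU. This is a worst case over all statistical tasks. Means, for instance, suffer no such loss. Garg et al. (2023) exhibit a natural task that does suffer, namely uniformity testing with one observation per source.

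## 6 Discussion

For strongly Rayleigh designs satisfying the single-stage conditions of ZMK, one subsampling step recovers every i.i.d. rate. For the finely stratified designs of Theorem 12, no procedure does this for all learners. Guarantees at the full sample size must there use properties of the particular learner.

Three questions remain. First, Theorem 6 bounds $\delta(r\varepsilon)$ from above but $\delta(r)$ from below. This settles the linear regime, but does not give every design's threshold when that threshold is a smaller power of $N$. Second, we do not know whether the logarithmic loss in Theorem 7(b) can be removed when the sampling fraction vanishes and $\gamma$ is polynomially small. Third, we have no efficient implementation of the couplings in Theorems 4 and 6(a) for general designs.

# Supplementary Material

## S1 Strongly Rayleigh Measures

Let $\mathbb H$ be the open upper half-plane. We use four facts from Borcea, Brändén and Liggett (2009). The third is due to Brändén (2007).

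- **(F1)** (SR) is preserved by taking marginals, conditioning on $A\subseteq S$, reweighting by $\prod_i\lambda_i^{\xi_i}$ with $\lambda_i>0$, and taking independent products.
- **(F2)** Under (SR), increasing functions of disjoint sets of indicators have nonpositive covariance.
- **(F3)** Under (SR), $\partial_ig\,\partial_jg-g\,\partial_i\partial_jg\ge0$ on $\mathbb R^N$.
- **(F4)** Every measure satisfying (SR) is a marginal of a fixed-size measure satisfying (SR).

Assume (SR) for the rest of this section. For $\pi_U>0$ and distinct $i,j\notin U$, put
$$C^U_{ij}=-\operatorname{Cov}(\xi_i,\xi_j\mid U\subseteq S)\ge0.$$
Then
$$\pi(i\mid U)-\pi(i\mid U\cup\{k\})=\frac{C^U_{ik}}{\pi(k\mid U)},\qquad\sum_{j\notin U\cup\{i\}}C^U_{ij}\le\pi(i\mid U).\tag{S1}$$
The identity holds by definition whenever $\pi(k\mid U)>0$. For the inequality, pass to the fixed-size extension in (F4). There each row of the covariance matrix sums to zero and its off-diagonal entries are nonpositive. The sum in (S1) is therefore at most the conditional variance of $\xi_i$.

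**Lemma S1.** Suppose $\pi_B>0$ and $P(S\cap B=\sigma)>0$. The law of $S\setminus B$ given $S\cap B=\sigma$ dominates its law given $B\subseteq S$.

*Proof.* Let $f$ be an increasing function of $S\setminus B$. Reweight $\mu$ by $\prod_{i\in B}\lambda_i^{\xi_i}$. The derivative of the reweighted mean of $f$ in $\log\lambda_i$ is its covariance with $\xi_i$. This is nonpositive by (F1) and (F2). Compare the weights equal to $\lambda$ on $\sigma$ and $1/\lambda$ on $B\setminus\sigma$ with the weights equal to $\lambda$ throughout $B$. Let $\lambda\to\infty$. ∎

**Lemma S2.** If $\pi_U>0$ and $i,j\notin U$ are distinct, then
$$\sqrt{C^U_{ij}}\le\sqrt{C^\emptyset_{ij}}+\sqrt{\{\pi_i-\pi(i\mid U)\}\{\pi_j-\pi(j\mid U)\}}.$$

*Proof.* First let $U=\{k\}$. In (F3), set $z_k=1+w$ and all other variables to one. This shows that
$$Q(w)=(\pi_i+w\pi_{ik})(\pi_j+w\pi_{jk})-(1+w\pi_k)(\pi_{ij}+w\pi_{ijk})$$
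is nonnegative on $\mathbb R$. Hence $Q(w)=|u+wv|^2$ for some complex $u,v$.

The constant and quadratic coefficients give $|u|^2=C^\emptyset_{ij}$ and $|v/\pi_k|^2=C^{\{k\}}_{ij}$. Evaluating at $w=-1/\pi_k$ gives
$$|u-v/\pi_k|^2=\{\pi_i-\pi(i\mid k)\}\{\pi_j-\pi(j\mid k)\}.$$
The triangle inequality proves this case. For general $U$, condition on its elements one at a time, add the resulting inequalities and apply Cauchy–Schwarz. ∎

## S2 The Coupling Problem

**Proof of Proposition 2.** The distinct labels among Poisson$(s)$ many uniform draws form $T\sim\mathrm{Ber}(c)$, with $c=1-e^{-s/N}$. Given an optimal coupling, generate $T$ from $S$, then generate the sequence of labels from $T$. If $T\subseteq S$, output the corresponding records. Otherwise output anything. This gives $\Delta(s)\le\delta(c)$.

For the converse, take disjoint sets $\mathcal D_1,\dots,\mathcal D_N$ of $M$ possible records each. Draw the $D_i$ independently and uniformly from $\mathcal D_i$. Fix $\mathcal F$ as in (1). Let $E_D$ be the event that every output entry is one of $D_1,\dots,D_N$ and that their set of labels lies in $\mathcal F$. Then $Q_D(E_D)=P(T\in\mathcal F)$.

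If a procedure's output lies in $E_D$ while $S\notin\mathcal F$, it has an entry in some $\mathcal D_i$ with $i\notin S$. The first such entry must equal $D_i$, which has probability at most $1/M$. Averaging over $D$ gives
$$\Delta(s)\ge P(T\in\mathcal F)-P(S\in\mathcal F)-1/M.$$
Let $M\to\infty$ and use (1). ∎

**Proof of Theorem 4.** Necessity is immediate. We prove sufficiency by induction on $N$, the case $N=1$ being trivial. Coordinates with $c_i=0$ can be removed by taking a marginal. So assume $N\ge2$ and all $c_i>0$. Then every $\pi_A$ is positive.

*Step 1: a path of smaller measures.* Put $b=c^{[N]}/\pi_{[N-1]}$. The hypothesis gives
$$b\le\pi(N\mid[N-1])\qquad\text{and}\qquad b\le c_N.$$
Let $\mu'$ agree with $\mu$ on the first $N-1$ coordinates and have an independent Bernoulli$(b)$ last coordinate. By Lemma S1, $P(\xi_N=1\mid\xi_1,\dots,\xi_{N-1})\ge b$ almost surely. Thus $\mu$ dominates $\mu'$. It therefore dominates
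$$\mu_t=(1-t)\mu+t\mu',\qquad0\le t\le1.$$

*Step 2: each $\mu_t$ satisfies (SR).* Write $g=u+(z_N-1)v$, where $u$ and $v$ depend on $z_1,\dots,z_{N-1}$. Fix these variables in $\mathbb H$. Since $u$ generates a marginal, $u\ne0$.

As $z_N$ ranges over $\mathbb H$, so does $-1/(z_N-1)$. Hence $g\ne0$ for all $z_N\in\mathbb H$ exactly when $\operatorname{Im}(v/u)\le0$. Passing to $\mu_t$ leaves $u$ unchanged and replaces $v/u$ by $(1-t)v/u+tb$. The imaginary part remains nonpositive.

*Step 3: stop at a tight set.* Write $\pi^t$ for the inclusion probabilities of $\mu_t$. Since $\pi^1_{[N]}=c^{[N]}$, the inequality for $[N]$ holds along the whole path. Also $\pi^1_{\{N\}}=b\le c_N$.

By continuity, there is a first $t\in[0,1]$ at which $\pi^t_B=c^B$ for some nonempty proper subset $B$. At that time $\pi^t_A\ge c^A$ still holds for all $A$.

*Step 4: split at the tight set.* Work under $\mu_t$. By induction, $S\cap B$ dominates $\mathrm{Ber}(c)$ on $B$. Given $B\subseteq S$, each $A\subseteq B^c$ has inclusion probability
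$$\pi^t_{A\cup B}/c^B\ge c^A.$$
By (F1) and induction, this conditional law dominates $\mathrm{Ber}(c)$ on $B^c$. By Lemma S1, so does the conditional law given any possible value of $S\cap B$.

Now couple $T\cap B$ inside $S\cap B$. Given both, couple $T\setminus B$ inside $S\setminus B$. The conditional law of $T\setminus B$ is always the same product measure, so $T\sim\mathrm{Ber}(c)$. Hence $\mu_t$ dominates $\mathrm{Ber}(c)$, and so does $\mu$. ∎

**Proof of Theorem 6.** (a) Draw $W_r$ independently of $S$. Given $W_r$, let $T$ contain each of its elements independently with probability $\varepsilon$. Unconditionally, $T\sim\mathrm{Ber}(r\varepsilon)$. Whenever $\kappa(W_r)\ge\varepsilon$, Theorem 4 with $c=\varepsilon\mathbf 1_{W_r}$ lets us choose $T\subseteq S$.

(b) We may assume $4\varepsilon\le r$, since otherwise the bound is negative. List the nonempty sets with $\pi_A<\varepsilon^{|A|}$ in any order, and call the list $\mathcal A$. Then $\kappa(W_r)<\varepsilon$ exactly when $W_r$ contains a member of $\mathcal A$.

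Write $W_r=V\cup V'$, where $V,V'$ are independent $\mathrm{Ber}(v)$ sets and $(1-v)^2=1-r$. Note that $v\ge r/2$. For $A\in\mathcal A$, let $u_A$ be the probability that $V\cup A$ contains no member preceding $A$. The probability that $A$ is the first member contained in $V$ is $v^{|A|}u_A$. Therefore
$$\sum_{A\in\mathcal A}(r/2)^{|A|}u_A\le1.\tag{S2}$$
If $W_r\cup A$ contains no earlier member, then neither $V\cup A$ nor $V'\cup A$ does. So $A$ is the first member contained in $W_r$ with probability at most $r^{|A|}u_A^2$.

Fix $\eta>0$ and put $\mathcal A'=\{A\in\mathcal A:u_A>\eta2^{-|A|}\}$. Let $\mathcal F$ consist of the sets containing a member of $\mathcal A'$. By (S2), $\sum_{A\in\mathcal A\setminus\mathcal A'}r^{|A|}u_A^2\le\eta$. Hence
$$P(W_r\in\mathcal F)\ge P\{\kappa(W_r)<\varepsilon\}-\eta.$$
A union bound and (S2) also give
$$P(S\in\mathcal F)\le\sum_{A\in\mathcal A'}\varepsilon^{|A|}\le\frac1\eta\sum_{A\in\mathcal A}(2\varepsilon)^{|A|}u_A\le\frac{4\varepsilon}{r\eta}.$$
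Take $\eta=2\sqrt{\varepsilon/r}$ and apply (1).

(c) By Proposition 2, the first statement says that $\delta(c_N)\to0$ for every scalar sequence $c_N\to0$. If the second statement holds, this follows from (a) with $r=\varepsilon=\sqrt{c_N}$.

Conversely, the first statement and a diagonal argument give $\lim_{r\downarrow0}\limsup_N\delta(r)=0$. The function $\kappa$ is decreasing in its argument. So for fixed $r$ and any $r_N\to0$, part (b) yields
$$\limsup_NP\{\kappa(W_{r_N})<\varepsilon\}\le\limsup_N\delta(r)+4\sqrt{\varepsilon/r}.$$
Let $\varepsilon\downarrow0$ and then $r\downarrow0$. ∎

## S3 Analysis of the Sampler

**Proof of Proposition 3.** Condition on the visiting times. The past decisions have likelihood
$$\prod_{j\in U}a_j\xi_j\prod_{j\in R}(1-a_j\xi_j),$$
and each $a_j$ is determined by earlier decisions. Hence $m_i$ is the conditional probability of $i\in S$ given those decisions. Given the same information, unit $i$ is accepted with probability $\min\{\rho m_i,c_i\}$.

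The product in (2) is a decreasing function of indicators other than $\xi_i$. Thus (F1) and (F2) give $m_i\ge\pi(i\mid U)$.

Generate the decisions from independent uniform variables $V_i$, accepting $i$ when $V_i\le\min\{\rho m_i,c_i\}$. Then draw $S$ from its conditional law given the times and decisions. Put $T=\{i:V_i\le c_i\}$. The set $T$, with its visiting times, has the law of the arrivals up to time $s$.

At the first disagreement between $T$ and $\widehat T$, we have $i\in T$ and
$$\rho\,\pi(i\mid U)\le\rho m_i<c_i\le sq_i\le s\pi_i/n_*\le\rho\theta\pi_i.$$
That arrival is $\theta$-blocked. Since $\widehat T\subseteq S$, Proposition 2 gives the bound on $\Delta$. ∎

**Proof of Theorem 7(a).** Before the first blocked arrival, the current set $U$ has $\pi_U>0$. By (S1), conditioning on one more unit lowers the remaining inclusion probabilities by a total of at most one. Thus
$$\sum_{i\notin U}\{\pi_i-\pi(i\mid U)\}\le|U|.$$
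All terms are nonnegative, and a unit whose arrival would be blocked contributes at least $(1-\theta)n_*q_i$. Blocked arrivals therefore occur at rate at most $|U|/\{(1-\theta)n_*\}$. At time $t$ we have $E|U|\le t$. Integrate over $[0,s]$. ∎

**Proof of Theorem 7(b).** Put $d_i=1-\pi(i\mid U)/\pi_i$, where $U$ is the current set of arrivals. Let $\sigma$ be the first time that a unit $k$ arrives with $d_k>\gamma$. Since $\gamma\le1/2$, we have $\beta(s,1/2)\le P(\sigma\le s)$.

Let $E_i$ be the event that $d_i$ exceeds $\gamma$ by time $s$, strictly before both $\sigma$ and the arrival of $i$. Integrating arrival rates gives
$$P(\sigma\le s)\le s\sum_iq_iP(E_i).\tag{S3}$$

Fix $i$. Let $Z$ accumulate the increases of $d_i$ caused by arrivals $k\ne i$ with $d_k\le\gamma$. Stop $Z$ at the earliest of $\sigma$, the arrival of $i$, and the first time $Z>\gamma$. Then $E_i\subseteq\{Z_s>\gamma\}$.

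Before each counted jump, $d_i\le\gamma$ and $d_k\le\gamma$. By (S1), Lemma S2 and (C), the jump equals
$$\frac{C^U_{ik}}{\pi_i\,\pi(k\mid U)}\le\frac{2C^U_{ik}}{\pi_i\pi_k}\le2\big(\gamma+\sqrt{d_id_k}\big)^2\le8\gamma^2=:b.$$
By (S1), the sum of the possible jumps, weighted by their rates $q_k$, is at most
$$\frac2{n_*}\sum_k\frac{C^U_{ik}}{\pi_i}\le\frac2{n_*}.$$

For $\lambda\ge0$ and $0\le x\le b$, convexity gives $e^{\lambda x/b}-1\le(e^\lambda-1)x/b$. Consequently
$$Ee^{\lambda Z_s/b}\le\exp\{2s(e^\lambda-1)/(bn_*)\}.$$
Choose $e^\lambda=\gamma n_*/(2s)$. Markov's inequality gives $P(E_i)\le\{2es/(\gamma n_*)\}^{\gamma/b}$. Substitute this into (S3). ∎

**Proof of Theorem 7(c).** *Step 1: real roots.* For $B\subseteq[N]$, define
$$G_B(y)=E\prod_{i\in B}(y_i-\xi_i/\pi_i)=\Big(\prod_{i\in B}y_i\Big)\,E\prod_{i\in B}\Big(1-\frac1{\pi_iy_i}\Big)^{\xi_i}.$$
By (F1), $G_B$ has no zero in $\mathbb H^B$. Therefore the monic real polynomial $\chi_B(y)=G_B(y,\dots,y)$ has only real roots. They lie in $[0,1/\pi_0]$, because outside this interval all factors have one strict sign.

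Write the roots as $1+\lambda_l(B)$, so that $|\lambda_l(B)|\le1/\pi_0$. The $r$th elementary symmetric function of the $\lambda_l(B)$ is
$$e_r(B)=\sum_{A\subseteq B,\ |A|=r}E\prod_{i\in A}(\xi_i/\pi_i-1).$$
In particular $e_1(B)=0$, and (C) gives
$$\sum_l\lambda_l(B)^2=-2e_2(B)\le|B|^2\gamma^2.\tag{S4}$$

*Step 2: the roots of a random subset are near one.* Let $k$ be the smallest even integer with $k\ge N^{a/4}$. Put $P_k(B)=\sum_l\lambda_l(B)^k$. By Newton's identities, $P_k(B)$ is a polynomial of degree at most $k$ in the membership indicators of $B$. Hence
$$P_k(B)=\sum_{A\subseteq B,\ |A|\le k}b_A,\qquad b_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}P_k(B).$$
For $|A|\le k$, (S4) gives $|b_A|\le2^{|A|}(k\gamma)^k$. It follows that
$$\varphi(r):=EP_k(W_r)=\sum_{j=0}^k\alpha_jr^j,\qquad|\alpha_j|\le(2N)^j(k\gamma)^k.\tag{S5}$$

We also have $|\varphi|\le N\pi_0^{-k}$ on $[0,1]$. Interpolate $\varphi$ at $0,1/k,\dots,1$. The absolute coefficients of the $j$th Lagrange polynomial sum to at most $2^kk^k/\{j!(k-j)!\}$. Summing over $j$ gives at most $(4e)^k\le11^k$. Thus
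$$\sum_j|\alpha_j|\le N(11/\pi_0)^k.\tag{S6}$$

Take $r=(\pi_0/88)^{2/a}$. Use (S5) for $j\le ak/2$ and (S6) for the other terms. For large $N$,
$$\varphi(r)\le2\big(\sqrt2\,kN^{-a/2}\big)^k+N(11/\pi_0)^kr^{ak/2}\le(N+1)8^{-k}.$$
Since $k$ is even, Markov's inequality gives, again for large $N$,
$$P\big\{\max_l|\lambda_l(W_r)|>1/2\big\}\le(N+1)4^{-k}\le\exp(-N^{a/4}).\tag{S7}$$

*Step 3: from roots to inclusion probabilities.* Suppose all roots of $\chi_B$ are at least $1/2$, and let $i\in B$. For $y,w\in\mathbb H$, evaluate $G_B$ with $y_i=y+w$ and all other variables equal to $y$. This shows that
$$\chi_B(y)+w\chi_{B\setminus\{i\}}(y)\ne0.$$
So the real rational function $\chi_{B\setminus\{i\}}/\chi_B$ has nonpositive imaginary part on $\mathbb H$. Its poles $y_l$ are therefore simple, with positive residues $\omega_l$. It behaves as $1/y$ at infinity, so $\sum_l\omega_l=1$. Evaluating at zero gives
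$$\frac{\pi_i}{\pi(i\mid B\setminus\{i\})}=\sum_l\frac{\omega_l}{y_l}\le2.$$
By (S1), $\pi(i\mid U)\ge\pi_i/2$ for every $U\subseteq B\setminus\{i\}$.

Finally, since $\max_ic_i\le r$, we can couple $T_s\subseteq W_r$. Outside the event in (S7), no arrival by time $s$ is $\tfrac12$-blocked. ∎

**Proof of Proposition 8.** Put $v_i=\xi_i/\pi_i$ and $\bar v=N^{-1}\sum_iv_i$. Let primes denote an independent sample. By (P) and (C), both $\bar v$ and $N^{-1}\sum_iv_iv_i'$ have mean one and variance $O(1/N)$. Conditioning a sample on $\bar v\ge1/2$ therefore costs $O(1/N)$ in total variation. Condition both samples in this way.

Draw Poisson$(s)$ many labels independently with probabilities $v_i/(N\bar v)$. The chi-square divergence of the resulting mixture from uniform draws is
$$Ee^{s(J-1)}-1,\qquad J=\frac{\sum_iv_iv_i'}{N\bar v\bar v'}.$$
Here $J\le L:=4/\pi_0^2$ and $E|J-1|=O(N^{-1/2})$. The divergence is thus $O(se^{sL}N^{-1/2})$. It vanishes at $s=(\log N)/(4L)$.

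For the second claim, identify $[N]$ with $\mathbb F_2^d$ and let $S$ be a uniformly random affine hyperplane. Then $|S|=N/2$, $\pi_i=1/2$ and $\pi_{ij}=1/4-1/\{4(N-1)\}$. There are fewer than $2N$ hyperplanes, and each contains $T_s$ with probability $e^{-s/2}$. Hence $\Delta(s)\ge1-2Ne^{-s/2}$. ∎

## S4 Transfer and Consistency

**Proof of Corollary 9.** Put $r=(\pi_0/88)^{2/a}$. Run Algorithm 1 with $s=rN$ and $\rho=1$. Then $c_i\le r$ and $s/n_*\le r/\pi_0\le1/2$. By Proposition 3 and Theorem 7(c), its output is within $\exp(-N^{a/4})$ of $T_s$ in total variation.

Since $1-e^{-r}\ge0.9r$, a binomial tail bound shows that $P(|T_s|<\ell)$ is exponentially small in $N$. Given $|T_s|\ge\ell$, a uniformly chosen sequence of $\ell$ distinct elements of $T_s$ is an ordered simple random sample. This proves the first assertion.

To simulate draws with replacement, independently generate the pattern of repetitions among $\ell$ uniform labels. Fill its distinct positions with the successive selected units.

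For the joint assertion, the total variation bound holds conditionally on the entire population. The ideal sequence of labels has a law that does not depend on that population. Distinct labels chosen independently of i.i.d. records select i.i.d. records. ∎

**Proof of Theorem 10.** The bias bound follows from Proposition 3 and $\|h\|\le1$.

For the variance, let $W$ retain each element of $S$ independently with probability $\rho$. Algorithm 1 can be implemented from $W$ by accepting $i\in W$ with probability $a_i/\rho$. So $h(\widehat T)$ may be taken conditionally independent of $S$ given $W$. We claim that for every real function $f$,
$$\operatorname{Var}E[f(S)\mid W]\le2\rho\operatorname{Var}f(S).\tag{S8}$$

This is trivial for $\rho=1$. Otherwise, reveal each element of $S$ at an independent exponential time of rate one. At time $t=-\log(1-\rho)$, the revealed set has the law of $W$.

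At time $u$, given the history and the revealed set $U$, the law of $S$ is proportional to $\mu(S)\mathbf 1\{U\subseteq S\}e^{-u|S|}$. It satisfies (SR) by (F1). Denote its moments by a subscript $u$, and put $p_i=E_u\xi_i$. By (S1),
$$\operatorname{Var}_u\Big(\sum_ix_i\xi_i\Big)\le2\sum_ip_ix_i^2.$$
Take $x_i=\operatorname{Cov}_u(f,\xi_i)/p_i$, omitting indices with $p_i=0$. Cauchy–Schwarz then gives
$$\sum_i\frac{\operatorname{Cov}_u(f,\xi_i)^2}{p_i}\le2\operatorname{Var}_uf.$$

An unrevealed unit $i$ appears at rate $p_i$ and changes the martingale $E_uf$ by $\operatorname{Cov}_u(f,\xi_i)/p_i$. Thus $V(u)=E\operatorname{Var}_uf$ satisfies $V'\ge-2V$. Consequently $V(t)\ge(1-\rho)^2V(0)$, which proves (S8).

Let $h_0$ be one coordinate of $h(\widehat T)$ in an orthonormal basis, and put $f=E[h_0\mid S]$. Conditional independence and (S8) give
$$\operatorname{Var}f=\operatorname{Cov}(E[f\mid W],h_0)\le\sqrt{2\rho\operatorname{Var}f\operatorname{Var}h_0}.$$
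Hence $\operatorname{Var}f\le2\rho\operatorname{Var}h_0$. Summing over coordinates bounds the total variance of $E[h(\widehat T)\mid S]$ by $2\rho$. Averaging $B$ conditionally independent runs adds at most $1/B$. Add the squared bias. ∎

## S5 Two-Stage Designs

**Proof of Proposition 11.** The PSUs met by $T$ form a Bernoulli set with rates $1-e^{-sq_k}$. Given this set, the parts of $T$ in those PSUs are independent. Each is a uniformly random subset whose size has the conditioned binomial law used by the algorithm. A uniformly random subset of a simple random sample is again uniform. Proposition 3 therefore gives the coupling.

For the variance bound, regard each pair $(k,\sigma)$ of a PSU and a possible second-stage sample as one element. The generating polynomial of the selected pairs arises from the substitution
$$z_k=\sum_\sigma P(\sigma\mid k)\,z_{k,\sigma}.$$
Since $\mathbb H$ is convex, it satisfies (SR). The two-stage sampler can be implemented from a $\rho$-thinning of these pairs. The proof of Theorem 10 now applies. ∎

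**Proof of Theorem 12.** Within a stratum, a set $S$ of $m$ PSUs has probability proportional to $\prod_{k\in S}w_k$. Normalize so that $\sum_kw_k=1$.

Let $|A|<m$ and $k\notin A$. Given $A\subseteq S$, remove a uniformly chosen element of $S\setminus A$ and condition on the set that remains. Either this set contains $k$, or the removed element is $k$ with probability at least $w_k$. Thus $\pi(k\mid A)\ge w_k$.

For $j\ne k$, exchanging the two PSUs gives
$$w_jP(k\in S,\ j\notin S)=w_kP(j\in S,\ k\notin S)\le w_k\pi_j.$$
By (F2), $P(k\in S,\ j\notin S)\ge\pi_k(1-\pi_j)\ge\pi_k/2$. So $w_j\pi_k/2\le w_k\pi_j$, and this also holds for $j=k$. Summing over $j$ gives
$$\pi(k\mid A)\ge w_k\ge\frac{\pi_k}{2m}.$$

Here $n_*=mH$. For $s\le H/2$, Proposition 11 applies with $\rho=1$ and $\theta=1/(2m)$. Strata are independent, so a blocked arrival requires $T$ to meet more than $m$ PSUs in some stratum. The sampler therefore succeeds outside the event in the theorem. On that event no possible sample contains $T$, so every coupling fails. Proposition 2 gives the exact formula.

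The event requires more than $m$ draws in some stratum, which gives the upper bound $Hb$. For the lower bound, each PSU holds at most a fraction $1/(2m)$ of its stratum. Given more than $m$ draws in a stratum, the first $m+1$ lie in distinct PSUs with probability at least
$$\prod_{j=1}^m\Big(1-\frac j{2m}\Big)\ge2^{-m}.$$
Independence across strata gives the lower bound.

Finally, $b\sim(s/H)^{m+1}/(m+1)!$ as $s/H\to0$. Together with the monotonicity of $\Delta$, this gives the threshold. ∎
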